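# Fundamental Limits of Unremovable Watermarking When the Detector Knows the Source and the Attacker Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many bits a distortion-free watermark can carry if it must survive every attack that produces a useful output. The attacker has unlimited computing power and may rewrite, translate, summarize or distill the data. It has no access to the detector or its side information, and apart from the data it knows the generator only through a prior and a limited amount of advice. The detector knows the generator, the prior and the criterion of usefulness, which is arbitrary.

For attacks without advice, we determine the optimal finite-length error to within the false-alarm level. For stationary ergodic finite-alphabet sources, we determine the exact rate that can be guaranteed for all criteria of a given hardness, with a strong converse. This capacity is an information bottleneck function. Without advice it is positive for every memoryless source of full support, and it can equal the entire entropy rate. For autoregressive models with Lipschitz logits and a strongly log-concave prior, we give a dimension-free finite-length guarantee. Finally, when the data reveal information about the generator at a rate above its entropy rate, some hard criterion defeats every scheme whose side information is independent of the generator.

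## 1 Introduction

Language models, protein generators and simulators produce data by sampling from a stochastic process. A multi-bit watermark uses the randomness of this sampling to attach a message, such as the identity of a user, without changing the output distribution. He et al. [1] formulated the resulting trade-offs for side information that may depend on the generative distribution $Q$. With $m$ messages, worst-case false-alarm level $\alpha$ and no distortion, the optimal error is
$$\sum_{x}\big(Q(x)-\alpha/m\big)_+ \tag{1}$$
whenever $m$ is at most the number of sequences [1, 2]. For a stationary ergodic process, the optimal rate is the entropy rate [1, 3].

These results assume that the detector receives the sequence that was generated. A user who wants to conceal its origin will alter it first. Existing positive results usually bound the number of edits [4] or assume a known attack channel [3], which excludes free rewriting. In the other direction, Zhang et al. [5] showed that an attacker with a quality oracle and a suitably mixing perturbation oracle can remove any watermark. Appendix A reviews this literature.

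An attacker, however, uses a generator because the generator knows something that the attacker does not. This suggests a question: *if the attacker may do anything to the data, but its output must retain some of the generator's knowledge, how much of the watermark must the output retain?*

We model the generator's knowledge as a random parameter $\Theta$ and allow any criterion for which outputs are acceptable under $\Theta$. A criterion is $K$-hard if a blind guess is acceptable with probability at most $e^{-K}$. No similarity between the output and the watermarked data is required. The difficulty is to find one decoder that defeats all attacks and still controls false alarms on every input, including inputs written by an independent expert who knows $\Theta$.

The contributions are as follows.

- For every finite-length source and criterion, we determine the optimal error against attacks without advice, exactly for $m=1$ and within $\alpha$ in general (Theorem 1).
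- For smooth generators with strongly log-concave priors, we give an explicit trade-off among hardness, payload, advice and coalition size. Its constants are asymptotically optimal for a single attacker (Theorem 2). We also give a decoder that needs only samplers and a quality oracle (Theorem 3).
- Our main result is the exact capacity of every stationary ergodic finite-alphabet source, in the worst case over criteria of a given hardness and for every advice rate (Theorem 4).
- We show that the generator-dependent side information allowed in [1] cannot in general be dispensed with (Theorem 5).

## 2 Problem Formulation

### 2.1 Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$ and $(u)_+=\max\{u,0\}$. The alphabet $\mathcal X$ is finite, and we abbreviate $X^T,x^T$ to $X,x$. For a function $v$ on $\mathcal X^T$, we write $v(A)=\sum_{x\in A}v(x)$. The binary entropy function is $h_b$. All sets and maps are measurable.

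### 2.2 Multi-Bit Watermark Embedding

The generator is described by a parameter $\Theta\sim\pi$ in a standard Borel space. It may represent model weights, a private prompt or a source document. Given $\Theta=\theta$, unwatermarked data have law $Q_\theta$ on $\mathcal X^T$. We write $P(x)=\mathbb E\,Q_\Theta(x)$ for the marginal and $\pi(\cdot|x)$ for the posterior.

The message $M$ is uniform on $[m]$ and independent of $\Theta$. For each $\theta$ and each message $j$, an encoder specifies a joint law of the data $X$ and the side information $\zeta$. We impose the zero-distortion requirements of [1] for every $\theta$.

**Assumption 1 (Zero Distortion and Strong Secrecy).** Given $\Theta=\theta$ and $M=j$, the law of $X$ is $Q_\theta$, and the law of $\zeta$ does not depend on $j$.

In particular, $\zeta$ may contain $\theta$. A scheme is *model-agnostic* if the law of $\zeta$ does not depend on $\theta$ either.

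### 2.3 Attacks, Detection and Message Decoding

**Definition 1 (Task).** A task is a countable set $\mathcal Y$ of outputs together with a set $G_y$ of parameters for each $y\in\mathcal Y$. The output $y$ is *acceptable* if $\Theta\in G_y$. The task is *$K$-hard* if $\pi(G_y)\le e^{-K}$ for all $y$.

Outputs may be texts in any language, programs, or the weights of a student model.

**Definition 2 (Attack).** An attack with advice size $L$ computes a list of $L$ outputs from $X$ and independent coins. A helper who sees $\Theta$, $X$ and the coins selects the output $Y$ from this list.

Thus $L=1$ allows every channel from $X$ to $Y$. The case $L=2^k$ includes any $k$ bits of private knowledge about $\Theta$, and any $k$ adaptive yes/no queries to a quality oracle.

A possibly randomized decoder returns $\gamma(y,\zeta)\in\{0,1,\dots,m\}$, where $0$ means "unwatermarked". For $\alpha\in(0,1)$, the worst-case false-alarm constraint is
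$$\mathbb P\big(\gamma(y,\zeta)\ne0\mid\Theta=\theta\big)\le\alpha\qquad\text{for all }\theta,y. \tag{2}$$
The attacker wins if its output is acceptable and the message is lost. The optimal error is
$$\beta^*(m,\alpha,L)=\inf_{\text{schemes}}\ \sup_{\text{attacks}}\ \mathbb P\big(\Theta\in G_Y,\ \gamma(Y,\zeta)\ne M\big),$$
where schemes satisfy Assumption 1 and (2). The scheme may depend on the prior and the task. The attack is chosen afterwards.

### 2.4 Classes of Generative Distributions

**Arbitrary processes.** Theorem 1 and the first part of Theorem 3 make no assumption on $\pi$ or $Q_\theta$.

**Smooth generators.** Here $\theta$ lies in a Euclidean space of any dimension.

**Assumption 2 (Smoothness).** The prior has a density $e^{-V}$ with $V(\theta)-|\theta|^2/(2\sigma^2)$ convex. For some $J>0$, all $\theta,\theta'$ and all $u>0$,
$$\sum_x Q_\theta(x)^{1+u}Q_{\theta'}(x)^{-u}\le \exp\big(u(1+u)J|\theta-\theta'|^2/2\big). \tag{3}$$
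We put $s=\sigma^2J$.

Appendix C shows that a softmax autoregressive model satisfies (3) if its logit vectors $\ell_\theta$ obey
$$\sum_{t=1}^T\|\ell_\theta(x^{t-1})-\ell_{\theta'}(x^{t-1})\|_\infty^2\le J|\theta-\theta'|^2\qquad\text{for all }x. \tag{4}$$
For example, suppose the attacker knows each logit at each prefix up to an independent $N(0,\sigma^2)$ error. Then $s=\sigma^2$, whatever the length and the vocabulary.

**Stationary ergodic processes.** Here $(\Theta_t,X_t)_{t\ge1}$ is jointly stationary and ergodic on finite alphabets. At length $T$ the parameter is $\Theta=\Theta^T$, and $Q_\theta$ is the conditional law of $X^T$. The case of i.i.d. pairs includes the model of random next-token distributions in [8], when finitely many distributions can occur.

## 3 Fundamental Limits for Stochastic Processes with Finite Length

For a nonempty set $A\subseteq\mathcal X^T$, define
$$F_a(A)=\sup_y\int_{G_y}\big(Q_\theta(A)-a\big)_+\,d\pi(\theta).$$
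A *fractional partition* is a family of weights $w(A)\ge0$ with $\sum_{A\ni x}w(A)=1$ for all $x$. Maximizing over fractional partitions and over maps $f:\mathcal X^T\to\mathcal Y$ respectively, put
$$\Gamma(a)=\max_w\sum_Aw(A)F_a(A),\qquad \Gamma_{\rm det}(a)=\sup_f\sum_y\int_{G_y}\big(Q_\theta(f^{-1}(y))-a\big)_+\,d\pi(\theta).$$

**Theorem 1 (Optimal Error without Advice).** For every source and task,
$$\Gamma(\alpha/m)\le\beta^*(m,\alpha,1)\le\Gamma(\alpha/m)+\alpha(1-1/m).$$
Moreover, for all $a,\delta\in(0,1)$,
$$\Gamma_{\rm det}(a)\le\Gamma(a)\le\Gamma_{\rm det}(\delta a)+\delta\log(e/\delta). \tag{5}$$

The expression in $\Gamma_{\rm det}$ is formula (1), applied to $f(X)$ and restricted to acceptable outputs. Theorem 1 therefore identifies the only obstruction to an unremovable watermark, up to the stated slack. It is the existence of an acceptable *canonical form*: a map that sends roughly an $\alpha/m$ fraction or more of the generator's samples to the same acceptable output.

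**Converse (Sketch).** A fixed output can decode correctly for at most an $\alpha/m$ fraction of the samples. If the attacker maps all of $A$ to $y$, the remaining mass $(Q_\theta(A)-\alpha/m)_+$ is decoded incorrectly. Appendix B gives the full proof.

### 3.1 Achievability

All our positive results use the same embedding, which does not depend on the task. A *test of level $a$* is a random set $\mathcal D(\theta,y)\subseteq\mathcal X^T$ with $\mathbb E\,Q_\theta(\mathcal D(\theta,y))\le a$ for all $\theta,y$.

**Step 1 (Embedding).** Draw $X^{(1)},\dots,X^{(m)}$ independently from $Q_\theta$. Set $\zeta=(\theta,X^{(1)},\dots,X^{(m)})$ and release $X=X^{(M)}$.

**Step 2 (Decoding).** Draw $\mathcal D(\theta,y)$ with fresh coins. Return the smallest $j$ with $X^{(j)}\in\mathcal D(\theta,y)$, or $0$ if there is none.

Assumption 1 holds, and the false-alarm probability is at most $ma$. Given $\Theta$ and $M$, the unused samples are independent of $Y$. Hence every attack satisfies
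$$\mathbb P\big(\Theta\in G_Y,\ \gamma(Y,\zeta)\ne M\big)\le\mathbb P\big(\Theta\in G_Y,\ X\notin\mathcal D(\Theta,Y)\big)+(m-1)a. \tag{6}$$

The test for Theorem 1 draws a ranking of $\mathcal X^T$ from a law that depends on $y$ but not on $\theta$. It then accepts the top-ranked sequences of total $Q_\theta$-mass $a$.

### 3.2 Smooth Generators

The next result also covers a coalition that holds the samples of $c$ distinct messages. Its attack and its helper act on all $c$ samples. It wins if its output is acceptable and the decoder names none of its members.

**Theorem 2 (Dimension-Free Trade-Off).** Let Assumption 2 hold, let the task be $K$-hard, and let $\beta\in(0,1)$. If
$$\sqrt K>c\sqrt{s\log(m/\alpha)}+\sqrt{(1+cs)\log(L/\beta)}, \tag{7}$$
then the embedding of Step 1 has a decoder satisfying (2) against which every coalition of size $c$ with advice size $L$ wins with probability at most $\alpha+\beta$.

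For $c=1$ the constants are asymptotically optimal. Let $s,\kappa,r,q>0$ satisfy $\sqrt\kappa<\sqrt{sr}+\sqrt{(1+s)q}$. Then there are sources indexed by $n$ that satisfy Assumption 2 with this $s$, and $n\kappa$-hard tasks, for which $\beta^*\to1$ whenever $m/\alpha\ge e^{nr}$ and $L\ge e^{nq}$.

Take $c=1$, fix $s$ and $\beta$, and let $K$ grow. Without advice, each nat of knowledge in the output supports about $1/s$ nats of $\log(m/\alpha)$. If $\log(m/\alpha)=o(K)$, winning with probability above $\alpha+\beta$ requires at least $(1-o(1))K/((1+s)\log2)$ yes/no quality queries. This bounds from below the oracle use of attacks such as [5], provided their perturbation oracle does not depend on $\Theta$.

For a concrete task under (4), call $y\in\mathcal X^T$ acceptable if
$$\log Q_\theta(y)\ge\mathbb E\log Q_\Theta(y)+\Delta T.$$
That is, the true model rates $y$ higher than the attacker's prior predicts. The left side is $2\sqrt{TJ}$-Lipschitz in $\theta$, so Gaussian concentration for strongly log-concave laws gives $K=\Delta^2T/(8s)$. The unremovable payload is then linear in $T$.

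### 3.3 Black-Box Decoding

The preceding tests come from duality arguments. We now give an explicit one. Put $\Theta_{(0)}=\Theta$. Obtain $\Theta_{(i+1)}$ by drawing a fresh $X'\sim Q_{\Theta_{(i)}}$ and then sampling from $\pi(\cdot|X')$. Let $\delta_k$ be the supremum of $\mathbb P(\Theta_{(k)}\in G_Y)$ over attacks without advice.

**Theorem 3 (Decoding from Samplers and a Quality Oracle).** Fix $k\ge1$ and $\beta\in(0,1)$, and put $N=\lceil km/\alpha\rceil\lceil k/\beta\rceil$. For every source and task, there is a decoder satisfying (2) that makes $O(mN^k)$ calls to samplers for $Q_\theta$ and $\pi(\cdot|x)$ and to a membership oracle for the sets $G_y$. Every attack without advice wins with probability at most $\alpha+\beta+N^k\delta_k$.

Under Assumption 2, a $K$-hard task has $\delta_k\le e^{-K/4}$ as soon as $(1+1/s)^k\ge4T\log|\mathcal X|/K$.

If $s$, $K/T$ and $|\mathcal X|$ are fixed, a constant $k$ suffices. The number of calls is then polynomial in $m/(\alpha\beta)$ and independent of $T$. Theorems 2 and 3 are proved in Appendices C and D.

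## 4 Fundamental Limits for Stationary Ergodic Processes with Infinite Length

For a hardness rate $\kappa>0$ and an advice rate $q\ge0$, define
$$C_n(\kappa,q)=\frac1n\inf\Big\{I(U;X^n|\Theta^n):\ I(U;\Theta^n)\ge n\kappa,\ \ I(U;\Theta^n|X^n)\le nq\Big\}.$$
The infimum is over finite-valued $U$ jointly distributed with $(\Theta^n,X^n)$, and $\inf\emptyset=\infty$. Put
$$C(\kappa,q)=\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ C_n(\kappa-\delta,q+\delta).$$
A sequence of tasks and advice sizes is *$(\kappa,q)$-admissible* if the tasks are $(\kappa T-o(T))$-hard and $\log L_T\le qT+o(T)$. The tasks need not be additive or stationary.

**Theorem 4 (Capacity of Unremovable Watermarking).** Let $(\Theta_t,X_t)$ be stationary and ergodic on finite alphabets. Suppose that $\frac1T\log m_T\to R$ and $\frac1T\log(1/\alpha_T)\to E$, with $R,E<\infty$.

1. If $R+E<C(\kappa,q)$, then $\beta^*\to0$ for every $(\kappa,q)$-admissible sequence.
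2. If $R+E>C(\kappa,q)$, then $\beta^*\to1$ for some $(\kappa,q)$-admissible sequence.

If the pairs are i.i.d., then
$$C(\kappa,q)=\min\big\{I(U;X_1|\Theta_1):\ I(U;\Theta_1)\ge\kappa,\ \ I(U;\Theta_1|X_1)\le q\big\}. \tag{8}$$

The variable $U$ stands for what the attacker keeps. Its knowledge of the generator is $I(U;\Theta_1)$, and the part supplied by the helper is $I(U;\Theta_1|X_1)$. The term $I(U;X_1|\Theta_1)$ is the sampling randomness that the attacker copies along with that knowledge. Theorem 4 says that all of this randomness can be used for payload and false-alarm control, without knowing how the attacker represents it.

**Proof Sketch for Theorem 4.**

- **Converse:** A covering code for $U$ defines a task with only about $e^{TC}$ acceptable outputs per generator. The attacker can find one of them, and so few outputs cannot carry more messages. See Appendix E.
- **Achievability:** An obstruction to decoding is a small set of parameters and a set of sequences that are strongly associated. Conditioning on such a pair produces a variable $U$ that contradicts the definition of $C$. A duality lemma turns the absence of obstructions into one test that works for all attacks. See Appendix F.

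**Remark 1 (Comparison with the Entropy Rate).** Consider i.i.d. pairs.

*(a)* If their law has full support, then $C(\kappa,0)>0$ for every $\kappa>0$. Indeed, if both conditional informations in (8) vanish, the law of $U$ given $(\theta,x)$ depends on neither argument, so $I(U;\Theta_1)=0$. By the definition of $C$, positivity persists for small $q>0$.

*(b)* Suppose distinct symbols have distinct posteriors and $\kappa=I(\Theta_1;X_1)>0$. A feasible $U$ at $q=0$ is sufficient for $\Theta_1$, so it determines the posterior and hence $X_1$. Thus $C(\kappa,0)=H(X_1|\Theta_1)$. The whole entropy rate of the generator is unremovable.

*(c)* If $W$ is a function of $\Theta_1$ and also a function of $X_1$, then $U=W$ gives $C(\kappa,0)=0$ for $\kappa\le H(W)$. Knowledge that every sample states with certainty can be extracted without the watermark.

We next show that the detector's knowledge of the generator is essential. Let $\bar I=\lim\frac1TI(\Theta^T;X^T)$ and $\bar H=\lim\frac1TH(X^T|\Theta^T)$.

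**Theorem 5 (Failure of Model-Agnostic Schemes).** Let the source be as in Theorem 4, and let $0<\kappa<\bar I-\bar H$. There are $\kappa T$-hard tasks and attacks without advice such that, uniformly over model-agnostic schemes with any number of messages,
$$\mathbb P\big(\Theta\in G_Y,\ \gamma(Y,\zeta)=0\big)\ge1-\alpha-o(1).$$

The proof is in Appendix G.

## 5 Numerical Results

Let the $\Theta_t$ be independent fair bits, and let $X_t$ be $\Theta_t$ flipped independently with probability $p\in(0,1/2)$. Write $d*p=d(1-p)+p(1-d)$. For $0\le d<1/2$,
$$\kappa=\log2-h_b(d*p)\quad\Longrightarrow\quad C(\kappa,0)=h_b(d*p)-h_b(d).$$

To see this, note that at $q=0$ the objective in (8) equals $H(\Theta_1|U)-H(X_1|U)$. If $H(X_1|U)=h_b(t)$ with $t\le1/2$, Mrs. Gerber's lemma [24] gives $H(\Theta_1|U)\ge h_b(t*p)$. Feasibility forces $t\le d$, and $h_b(t*p)-h_b(t)$ decreases in $t$. Equality holds when $U$ is $X_1$ flipped with probability $d$.

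For $p=0.05$, the values in bits per symbol are as follows.

| Hardness $\kappa$ | 0.096 | 0.222 | 0.416 | 0.547 | 0.714 |
|---|---|---|---|---|---|
| Capacity $C(\kappa,0)$ | 0.023 | 0.056 | 0.115 | 0.167 | 0.286 |

The last capacity equals the entropy rate $\bar H$. Here $\bar I-\bar H\approx0.427$ bits. In the first three columns, a linear payload can therefore be guaranteed for every task, while for some task no model-agnostic scheme achieves even nontrivial detection.

These conclusions rest on the attacker's uncertainty, which the detector must model through $\pi$ and $L$. They do not cover attackers who query the detector. The capacity-achieving decoder is not claimed to be efficient, and we have not estimated $s$ or $K$ for deployed models.

## Appendix A: Related Works

**Robust watermarks.** Classical information-hiding games have exact capacities under per-letter distortion constraints [11]. Li et al. [3] attain the entropy rate with independent keys, essentially the embedding of Step 1, and leave misspecified edit channels open. Comparing a suspect output with the generator's own samples is also the idea behind retrieval defenses [12]. Our contribution is the test used in this comparison and the limits it attains.

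**Unremovability from uncertainty.** The closest watermarking result is that of Christ et al. [6]. They add Gaussian noise to model weights and prove zero-bit unremovability under a Gaussian model of the attacker's uncertainty and a Euclidean quality loss. We take from them the idea of basing unremovability on uncertainty. Fingerprinting codes [9] and tracing attacks [10] use the same principle for the marking assumption and for mean estimation. The quadratic dependence on $c$ in (7) is the one familiar from [9].

**Memorization.** Feldman et al. [7] use strong data processing inequalities to lower-bound $I(X;Y|\Theta)$ for accurate learners. This is the quantity behind (8). Such bounds show that a given algorithm retains sample-specific information. Our theorems supply one decoder that recovers a message from every algorithm, with high probability and worst-case false-alarm control.

**Tools.** At $q=0$, formula (8) is a reparametrization of the bottleneck curve of [14]. The underlying three-dimensional region is studied in [15], and conditioning on a product set follows the image-size method of [13]. The reduction to tests of level $\alpha/m$ is the usual pairing of a meta-converse with random coding [16]. Lemma 6 is a polymatroid greedy argument [17]. The proof of (5) uses correlated sampling, as in work on replicability [18]. Lemma 7 is a known inf-convolution inequality [19], and its use in Appendix D follows Wang's Harnack argument [20]. The implication from (4) to (3) follows [21]. The chain in Theorem 3 is the iterated-learning chain of [22].

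## Appendix B: Proof of Theorem 1

### B.1 Converse

Fix a scheme and put $a=\alpha/m$. Since $\zeta$ and $M$ are independent given $\Theta$, constraint (2) gives
$$\mathbb P\big(\gamma(y,\zeta)=M\mid\Theta=\theta\big)\le a\qquad\text{for all }\theta,y. \tag{9}$$
Let
$$e(x,y)=\mathbb P\big(X=x,\ \Theta\in G_y,\ \gamma(y,\zeta)\ne M\big),\qquad v(x)=\sup_ye(x,y).$$
The supremum of the winning probability over attacks without advice is $\sum_xv(x)$. By (9), for all $A$ and $y$,
$$v(A)\ge\sum_{x\in A}e(x,y)\ge\int_{G_y}(Q_\theta(A)-a)_+\,d\pi .$$
Hence $\sum_xv(x)=\sum_Aw(A)v(A)\ge\sum_Aw(A)F_a(A)$ for every fractional partition $w$. This proves the lower bound.

We record a second consequence of (9). Let $g(\theta)$ be the number of outputs acceptable under $\theta$. A union bound over these outputs shows that, for any attack with advice size $L$,
$$\beta^*(m,\alpha,L)\ge\mathbb P(\Theta\in G_Y)-(\alpha/m)\,\mathbb E\,g(\Theta). \tag{10}$$
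By Assumption 1, the right side does not depend on the scheme.

### B.2 Achievability

**Lemma 6 (Ranking).** Let $G$ be a set of parameters, and let $\mathcal T$ be a set of pairs $(\theta,x)$ with sections $\mathcal T_\theta$. Suppose that a function $v$ satisfies
$$\int_G\big(Q_\theta(A\cap\mathcal T_\theta)-a\big)_+\,d\pi\le v(A)\qquad\text{for all }A\subseteq\mathcal X^T.$$
Then there is a random set $\mathcal D(\theta)$ with $\mathbb E\,Q_\theta(\mathcal D(\theta))\le a$ for every $\theta$, such that for every $x$,
$$e(x):=\mathbb P\big(X=x,\ \Theta\in G,\ (\Theta,x)\in\mathcal T,\ x\notin\mathcal D(\Theta)\big)\le v(x).$$

*Proof.* For an ordering $o$ of $\mathcal X^T$, accept the elements of $\mathcal T_\theta$ in that order until their $Q_\theta$-mass reaches $a$ or none remain, randomizing on the last one. Let $e_o$ be the resulting vector $e$. For every initial segment $A$ of $o$,
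$$e_o(A)=\int_G\big(Q_\theta(A\cap\mathcal T_\theta)-a\big)_+\,d\pi\le v(A).$$
Given $\lambda:\mathcal X^T\to[0,\infty)$, order the sequences by decreasing $\lambda$. Each set $\{\lambda>t\}$ is then an initial segment, and integrating over $t\ge0$ gives $\langle\lambda,e_o-v\rangle\le0$.

Apply the minimax theorem to the finite matrix $(e_o(x)-v(x))_{o,x}$. It gives a distribution on orderings under which $\mathbb E\,e_o(x)\le v(x)$ for all $x$. Draw the ordering from this distribution. ∎

By linear programming duality, some $v$ satisfies $\sum_xv(x)=\Gamma(a)$ and $v(A)\ge F_a(A)$ for all nonempty $A$. Apply Lemma 6 to each $G_y$, with $\mathcal T$ the set of all pairs. Whichever output the attacker chooses at $x$, its contribution to the first term on the right of (6) is at most $v(x)$. Summing over $x$ proves the upper bound.

### B.3 Deterministic Attacks

The fibres of a map form a partition, so $\Gamma_{\rm det}(a)\le\Gamma(a)$.

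For the other inequality, fix an optimal $w$ and outputs $y_A$ that attain $F_a(A)$ up to an arbitrarily small error. Give each $A$ an independent Poisson clock of rate $w(A)$. When $A$ rings, it captures those of its elements that are still uncaptured, and we set $f=y_A$ on them. Given a ring of $A$ at time $t$, each $x\in A$ is captured by that ring with probability $e^{-t}$.

The function $u\mapsto(u-\delta a)_+$ is superadditive and convex on $[0,\infty)$. Splitting each fibre of $f$ by rings and applying Jensen's inequality gives
$$\Gamma_{\rm det}(\delta a)\ge\sum_Aw(A)\int_{G_{y_A}}\int_0^\infty\big(e^{-t}Q_\theta(A)-\delta a\big)_+\,dt\,d\pi .$$
If $Q_\theta(A)\ge a$, the inner integral is at least
$$Q_\theta(A)\int_0^\infty(e^{-t}-\delta)_+\,dt=Q_\theta(A)\big(1-\delta\log(e/\delta)\big).$$
Thus $\Gamma_{\rm det}(\delta a)\ge(1-\delta\log(e/\delta))\Gamma(a)$. Since $\Gamma(a)\le\sum_Aw(A)P(A)=1$, this proves (5). ∎

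## Appendix C: Proof of Theorem 2

### C.1 Preliminaries

We first check that (4) implies (3). Under $Q_\theta$, let $Z_t$ be the log-likelihood ratio of $Q_\theta$ to $Q_{\theta'}$ at step $t$, and let $\Delta_t$ be the $t$-th norm in (4). Given the past, $Z_t$ lies in an interval of length $2\Delta_t$. With $\mu_t$ its conditional mean, Hoeffding's lemma gives
$$\mathbb E[e^{uZ_t}\mid\text{past}]\le e^{u\mu_t+u^2\Delta_t^2/2}\qquad(u\in\mathbb R).$$
At $u=-1$ the left side equals $1$, so $\mu_t\le\Delta_t^2/2$. For $u>0$, the variable $\exp\big(u\sum_tZ_t-u(1+u)\sum_t\Delta_t^2/2\big)$ therefore has mean at most $1$. With (4), this gives (3).

From now on we rescale $\theta$ so that $\sigma=1$ and $J=s$. By (3), all $Q_\theta$ have the same support, and we restrict attention to it.

**Lemma 7 (Inf-Convolution).** For $g\ge0$ and $\varepsilon\in(0,1)$, define
$$\hat g(\theta)=\inf_{\theta'}\ g(\theta')\exp\Big(\frac{1-\varepsilon}{2\varepsilon}|\theta-\theta'|^2\Big).$$
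Then $\|\hat g\|_{L^{1/(1-\varepsilon)}(\pi)}\le\int g\,d\pi$. In particular, $\int_G\hat g\,d\pi\le\pi(G)^\varepsilon\int g\,d\pi$ for every $G$.

*Proof.* The Prékopa–Leindler inequality states that if nonnegative functions satisfy $f_0((1-\varepsilon)\theta+\varepsilon\omega)\ge f_1(\theta)^{1-\varepsilon}f_2(\omega)^\varepsilon$ everywhere, then $\int f_0\ge(\int f_1)^{1-\varepsilon}(\int f_2)^\varepsilon$.

At $\theta'=(1-\varepsilon)\theta+\varepsilon\omega$ we have
$$g(\theta')\ge\hat g(\theta)e^{-\varepsilon(1-\varepsilon)|\theta-\omega|^2/2},\qquad V(\theta')\le(1-\varepsilon)V(\theta)+\varepsilon V(\omega)-\tfrac{\varepsilon(1-\varepsilon)}2|\theta-\omega|^2 .$$
So we may take $f_0=ge^{-V}$, $f_1=\hat g^{1/(1-\varepsilon)}e^{-V}$ and $f_2=e^{-V}$. The last claim follows from Hölder's inequality. ∎

### C.2 Achievability

Put $a=\alpha/m$ and $b=\beta/L$, and define
$$A_0=c^2s\log\tfrac1a,\qquad B_0=(1+cs)\log\tfrac1b,\qquad \nu=\frac{\sqrt{B_0}}{\sqrt{A_0}+\sqrt{B_0}},\qquad\varepsilon=\frac{\nu}{1+cs}.$$
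Condition (7) reads $K>A_0/(1-\nu)+B_0/\nu$.

Let $\tau(t)=st^2/2+t\sqrt{2s\log(1/a)}$. By (3) and the Chernoff bound, for all $\theta,\theta'$ the set
$$\big\{x:\ Q_\theta(x)>e^{\tau(|\theta-\theta'|)}Q_{\theta'}(x)\big\} \tag{11}$$
has $Q_\theta$-mass at most $a$. Since $(1-\varepsilon)/\varepsilon=cs+(1-\nu)/\varepsilon$, the AM–GM inequality gives
$$c\,\tau(t)\le\frac{1-\varepsilon}{2\varepsilon}t^2+\frac{\varepsilon A_0}{1-\nu}. \tag{12}$$

Fix $y$. Write $\mathbf x$ for a $c$-tuple of sequences, $Q_\theta^c$ for the product law, and $P_c=\mathbb E\,Q_\Theta^c$. For a rule $\theta\mapsto D(\theta)$ with $Q_\theta(D(\theta))\le a$, let
$$e_D(\mathbf x)=\int_{G_y}Q^c_\theta(\mathbf x)\,\mathbf 1\{\text{no entry of }\mathbf x\text{ lies in }D(\theta)\}\,d\pi .$$

Given weights $\lambda(\mathbf x)\ge0$, put $g(\theta)=\langle\lambda,Q^c_\theta\rangle$. For each $\theta$, choose an allowed set $D(\theta)$ that minimizes the sum of $\lambda(\mathbf x)Q^c_\theta(\mathbf x)$ over the tuples that avoid it. There are finitely many sets, so the choice can be made measurably.

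Comparison with (11) bounds this minimum by $e^{c\tau(|\theta-\theta'|)}g(\theta')$ for every $\theta'$. By (12), it is at most $e^{\varepsilon A_0/(1-\nu)}\hat g(\theta)$. Lemma 7 now gives
$$\langle\lambda,e_D\rangle\le b'\langle\lambda,P_c\rangle,\qquad b'=e^{\varepsilon A_0/(1-\nu)-\varepsilon K}<e^{-\varepsilon B_0/\nu}=b .$$

It follows that the convex hull of the vectors $e_D$ meets the open convex set $\{e:e<bP_c\text{ coordinatewise}\}$. Otherwise a separating hyperplane would give a nonzero $\lambda\ge0$ with $\langle\lambda,e_D\rangle\ge b\langle\lambda,P_c\rangle>0$ for every $D$. So some finite mixture of rules has $e\le bP_c$. Use it as the test $\mathcal D(\cdot,y)$.

Fix the attacker's coins and sum over $\mathbf x$ and the $L$ listed outputs. The probability that $Y$ is acceptable and no colluder's sample is accepted is at most $Lb=\beta$. The probability that any other sample is accepted is at most $ma=\alpha$.

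### C.3 Optimality of the Constants

Scale $r,q$ down by a common factor to obtain $r'<r$ and $q'<q$ with $\sqrt\kappa=\sqrt{sr'}+\sqrt{(1+s)q'}$. Choose $0<\eta<\min\{r-r',q-q'\}$, and let $T=\lceil e^{n(\kappa+r'+\eta)}\rceil$. With all $\Theta_t,W_t$ independent and standard normal, set
$$X_t=\mathbf 1\big\{\sqrt s\,\Theta_t+W_t\ge\sqrt{2n}\,(\sqrt{s\kappa}+\sqrt{r'})\big\}.$$
The Gaussian observations $\sqrt s\,\theta+W$ satisfy (3) with equality for $J=s$. By data processing, $X$ satisfies Assumption 2.

Let $\mathcal Y=[T]$ and $G_y=\{\theta:\theta_y\ge\sqrt{2n\kappa}\}$. This task is $n\kappa$-hard. The expected number of acceptable outputs is at most $2e^{n(r'+\eta)}=o(m/\alpha)$. The identity
$$(\sqrt{s\kappa}+\sqrt{r'})^2+(\sqrt\kappa-\sqrt{sr'})^2=(1+s)(\kappa+r')$$
gives $\mathbb P(X_t=1)\le e^{-n(\kappa+r'-q')}$. So the expected number of ones is $o(L)$, and with probability tending to one the attacker can list all their positions.

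A given index has both $\Theta_t\ge\sqrt{2n\kappa}$ and $W_t\ge\sqrt{2nr'}$ with probability $e^{-n(\kappa+r')-o(n)}$. With probability tending to one, some index does. That index is listed and acceptable, so (10) gives $\beta^*\to1$. ∎

## Appendix D: Proof of Theorem 3

**The test.** Put $n_1=\lceil km/\alpha\rceil$ and $n_2=\lceil k/\beta\rceil$. For a given $y$, define random bits recursively, with fresh coins at every call.

- $\mathsf U_0(\theta)=\mathbf 1\{\theta\in G_y\}$.
- $\mathsf V_i(x)$ is the OR of $\mathsf U_i(\theta')$ over $n_2$ independent draws $\theta'\sim\pi(\cdot|x)$.
- $\mathsf U_{i+1}(\theta)$ is the OR of $\mathsf V_i(x')$ over $n_1$ independent draws $x'\sim Q_\theta$.

Evaluate $\mathsf U_0(\theta),\dots,\mathsf U_k(\theta)$ and $\mathsf V_0(x),\dots,\mathsf V_{k-1}(x)$. Accept $x$ if $\mathsf V_i(x)=1$ and $\mathsf U_{i+1}(\theta)=0$ for some $i<k$. Testing all $m$ samples takes $O(mN^k)$ calls.

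**Level.** If $x\sim Q_\theta$, then $\mathsf V_i(x)$ and the $n_1$ bits that define $\mathsf U_{i+1}(\theta)$ are i.i.d. Since $p(1-p)^n\le1/(n+1)$ on $[0,1]$, the level is at most $k/(n_1+1)\le\alpha/m$.

**Error.** For an attack without advice, the law of $\Theta$ given $(X,Y)$ is $\pi(\cdot|X)$. So $\mathsf U_i(\Theta)$ and the $n_2$ bits that define $\mathsf V_i(X)$ are conditionally i.i.d. Except with probability $k/(n_2+1)\le\beta$, therefore, $\mathsf U_i(\Theta)=1$ implies $\mathsf V_i(X)=1$ for every $i<k$.

The bit $\mathsf U_k(\Theta)$ is an OR over $N^k$ parameters, each distributed jointly with $Y$ as $\Theta_{(k)}$. It therefore vanishes except with probability $N^k\delta_k$.

Outside these two events, suppose $Y$ is acceptable. Then $\mathsf U_0(\Theta)=1$ and $\mathsf U_k(\Theta)=0$, so some $i$ has $\mathsf U_i(\Theta)=1$ and $\mathsf U_{i+1}(\Theta)=0$. Hence $X$ is accepted, and (6) gives the stated bound.

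**Bound on $\delta_k$.** Let $f\ge0$ and $r>1$, and write $Q_\theta f=\sum_xQ_\theta(x)f(x)$. Hölder's inequality and (3) with $u=1/(r-1)$ give
$$(Q_\theta f)^r\le Q_{\theta'}(f^r)\exp\Big(\frac{rs}{2(r-1)}|\theta-\theta'|^2\Big).$$
Apply Lemma 7 to $g(\theta)=Q_\theta(f^r)$ with $(1-\varepsilon)/\varepsilon=rs/(r-1)$. This yields
$$\|Q_\Theta f\|_{L^p(\pi)}\le\|f\|_{L^r(P)},\qquad p-1=(r-1)(1+1/s).$$

Conditional expectation given $X$ contracts every $L^r$ norm. Start from $\|\mathbf 1_{G_y}\|_{L^2(\pi)}\le e^{-K/2}$, apply these two facts $k$ times, and condition once more. The function $f_y(x)=\mathbb P(\Theta_{(k)}\in G_y\mid X=x)$ then satisfies $\|f_y\|_{L^p(P)}\le e^{-K/2}$ with $p=1+(1+1/s)^k$. Hence $f_y(x)\le P(x)^{-1/p}e^{-K/2}$ for all $y$, and
$$\delta_k\le e^{-K/2}\sum_xP(x)^{1-1/p}\le e^{-K/2}|\mathcal X|^{T/p}\le e^{-K/4}. \qquad∎$$

## Appendix E: Proof of Converse for Theorem 4

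Write $Z_t=(\Theta_t,X_t)$, and let $h_Z,h_\Theta,h_X$ be the entropy rates. Abbreviate $C=C(\kappa,q)$, and fix $\delta>0$ with $C+3\delta<R+E$. By the definition of $C$, there are $n$ and $U$ with $H(\Theta^n)\le n(h_\Theta+\delta)$ and
$$I(U;\Theta^n)\ge n(\kappa-\delta),\qquad I(U;\Theta^n|X^n)\le n(q+\delta),\qquad I(U;X^n|\Theta^n)\le n(C+\delta).$$

**Blocking.** The $n$-th power of the shift need not be ergodic, so we use all $n$ phases. Let $k=\lfloor(T-n)/n^2\rfloor$. Lay out $n$ segments, each made of $k$ consecutive $n$-blocks, and skip one symbol between segments. This gives $N=nk$ blocks and leaves $O(1)$ symbols unused.

By Birkhoff's theorem for the $n$-th power of the shift, the block frequencies in each segment converge almost surely to the limiting frequencies of its phase. The average of these $n$ limits is the limiting frequency of overlapping blocks, which by ergodicity is the law of $Z^n$. So the type of the block sequence $\bar Z=(\bar\Theta,\bar X)$ converges to that law.

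**Type estimates.** Call a pair of length-$N$ sequences *matched* if its joint type is within $\eta$ in total variation of the corresponding marginal of $(U,Z^n)$. Put $\varepsilon=\delta/4$, and let $\bar U$ be i.i.d. with the law of $U$. For small $\eta$ and large $N$, the method of types [23, Chapter 2] gives the following.

- Any fixed $\bar\theta$ is matched with $\bar U$ with probability at most $e^{-N(I(U;\Theta^n)-\varepsilon)}$. The same holds for $\bar x$, with $I(U;X^n)$.
- Any fixed $\bar z$ whose type is within $\eta/2$ of the law of $Z^n$ is matched with $\bar U$ with probability at least $e^{-N(I(U;Z^n)+\varepsilon)}$.
- Any fixed $\bar u$ is matched with at most $e^{N(H(\Theta^n|U)+\varepsilon)}$ sequences $\bar\theta$.

**The task.** Draw $\lceil e^{N(I(U;Z^n)+2\varepsilon)}\rceil$ independent copies $\bar U_y$, indexed by the outputs $y$. Set
$$G_y=\big\{\theta:\ (\bar U_y,\bar\theta)\text{ is matched and }\pi(\theta)\le e^{-T(h_\Theta-\delta)}\big\}.$$
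For large $T$ and every codebook, the third estimate gives
$$\pi(G_y)\le O(1)\,e^{N(H(\Theta^n|U)+\varepsilon)-T(h_\Theta-\delta)}\le e^{-T(\kappa-4\delta)}.$$
By the first estimate, the expected number of acceptable outputs is at most $2e^{N(I(U;X^n|\Theta^n)+3\varepsilon)}=o(m_T/\alpha_T)$.

**The attack.** Let $L=\lceil e^{T(q+2\delta)}\rceil$. The attacker lists the outputs whose codewords are matched with $\bar X$, truncating or padding the list to length $L$. The expected number of matches is at most $2e^{N(I(U;\Theta^n|X^n)+3\varepsilon)}=o(L)$, so truncation has vanishing probability.

By the second estimate, with probability tending to one some $\bar U_y$ is matched with $\bar Z$, and hence with both $\bar\Theta$ and $\bar X$. By the Shannon–McMillan theorem, $\pi(\Theta)\le e^{-T(h_\Theta-\delta)}$ with probability tending to one. On these events the helper can select an acceptable output.

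Thus the right side of (10), averaged over codebooks, tends to one. For each $T$, fix a codebook that does at least as well as the average. Letting $\delta$ decrease to zero slowly with $T$ gives a $(\kappa,q)$-admissible sequence with $\beta^*\to1$. ∎

## Appendix F: Proof of Achievability for Theorem 4

Since $R+E<C(\kappa,q)$, we can choose $\delta>0$ and then $n$ such that
$$C_n(\kappa-\delta,q+\delta)>R+E+\delta,\qquad H(Z^n)\le n(h_Z+\delta/4). \tag{13}$$
Put $a=e^{-T(R+E+\delta/4)}$ and $b=e^{-T(q+\delta/4)}$. For $\eta\in(0,1/2)$, let $\mathcal T$ be the set of pairs $z=(\theta,x)$ with two properties:

- The quantities $-\frac1T\log\mathbb P(Z^T=z)$, $-\frac1T\log\pi(\theta)$ and $-\frac1T\log P(x)$ are within $\eta$ of $h_Z$, $h_\Theta$ and $h_X$ respectively.
- The empirical law of the overlapping $n$-blocks of $z$ is within $\eta$ in total variation of the law of $Z^n$.

The Shannon–McMillan and ergodic theorems give $\mathbb P(\mathcal T)\to1$.

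**Lemma 8 (Product Sets).** For small enough $\eta$ and all large $T$, all sets $A,B$ with $\pi(B)\le e^{-T(\kappa-\delta/4)}$ satisfy
$$p:=\mathbb P\big((B\times A)\cap\mathcal T\big)\le\max\{a\,\pi(B),\ b\,P(A)\}.$$

*Proof.* Suppose not. Let $\tilde Z=(\tilde\Theta,\tilde X)$ have the law of $Z^T$ conditioned on $(B\times A)\cap\mathcal T$. Each of its atoms has mass at most $e^{-T(h_Z-\eta)}/p$. The variable $\tilde\Theta$ takes at most $\pi(B)e^{T(h_\Theta+\eta)}$ values, and $\tilde X$ takes at most $P(A)e^{T(h_X+\eta)}$ values. Using $p>a\pi(B)$ and $p>bP(A)$, we obtain
$$\begin{aligned}
\tfrac1TH(\tilde\Theta)&\le h_\Theta-\kappa+\delta/4+\eta,\\
\tfrac1T\big(H(\tilde Z)-H(\tilde\Theta)\big)&\ge h_Z-h_\Theta-(R+E)-\delta/4-2\eta,\\
\tfrac1T\big(H(\tilde Z)-H(\tilde X)\big)&\ge h_Z-h_X-q-\delta/4-2\eta .
\end{aligned} \tag{14}$$

Let $S$ be uniform on $[T-n+1]$ and independent of $\tilde Z$. Put $U=(S,\tilde Z^{S-1})$ and $W=\tilde Z_S^{S+n-1}=(W_\Theta,W_X)$. All but at most $2n$ positions lie in exactly $n$ windows. The chain rule therefore gives
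$$H(W|U)=\tfrac nTH(\tilde Z)+O(1/T).$$
Since conditioning reduces entropy, the same computation gives
$$H(W_\Theta|U)\le\tfrac nTH(\tilde\Theta)+O(1/T),\qquad H(W_X|U)\le\tfrac nTH(\tilde X)+O(1/T).$$
The implied constants depend only on $n$ and the alphabets.

By the second property of $\mathcal T$, the law of $W$ is within $\eta$ of that of $Z^n$. On an extended probability space, couple $W$ with a copy $Z^n=(\Theta^n,X^n)$ so that they differ with probability at most $\eta$. By Fano's inequality, replacing $W$ by $Z^n$ changes each of the three conditional entropies by at most $\omega=h_b(\eta)+\eta n\log|\mathcal Z|$, where $\mathcal Z$ is the alphabet of $Z_t$.

Combine these estimates with (14), the entropy bound in (13), and the inequalities $H(\Theta^n)\ge nh_\Theta$ and $H(X^n)\ge nh_X$. With $\xi=2\eta+2\omega/n+O(1/T)$, we obtain
$$\begin{aligned}
\tfrac1nI(U;\Theta^n)&\ge\kappa-\delta/4-\xi,\\
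\tfrac1nI(U;X^n|\Theta^n)&\le R+E+\delta/2+\xi,\\
\tfrac1nI(U;\Theta^n|X^n)&\le q+\delta/2+\xi .
\end{aligned}$$
For small $\eta$ and large $T$ we have $\xi<\delta/2$, which contradicts (13). ∎

**The decoder.** Take an admissible sequence and a large $T$. For each $y$ and $A$, apply Lemma 8 with $B=\{\theta\in G_y:Q_\theta(A\cap\mathcal T_\theta)>a\}$. This gives
$$\int_{G_y}\big(Q_\theta(A\cap\mathcal T_\theta)-a\big)_+\,d\pi=p-a\pi(B)\le bP(A).$$
Lemma 6 with $v=bP$ now supplies a test of level $a$ for each $y$.

Fix the attacker's coins, and sum the bound of Lemma 6 over $x$ and the $L_T$ listed outputs. By (6), every attack wins with probability at most
$$\mathbb P(\mathcal T^{\rm c})+L_Tb+m_Ta\longrightarrow0 .$$
The false-alarm probability is at most $m_Ta$, which is below $\alpha_T$ for large $T$.

**Memoryless sources.** Taking products shows that $C_n\le C_1$. Conversely, given $U$ for $n$ letters, let $S$ be independent and uniform on $[n]$, and put $U'=(S,U,Z^{S-1})$. Independence of the pairs gives
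$$I(U;Z^n)=nI(U';Z_S),\qquad I(U;\Theta^n)\le nI(U';\Theta_S),\qquad I(U;X^n)\le nI(U';X_S).$$
Subtracting, we find that $nI(U';X_S|\Theta_S)\le I(U;X^n|\Theta^n)$ and $nI(U';\Theta_S|X_S)\le I(U;\Theta^n|X^n)$. Hence $C_n=C_1$.

The support lemma [23] bounds the alphabet of $U'$, so the set of attainable single-letter information triples is compact. Therefore $C_1$ is attained when it is finite, and it is lower semicontinuous. This proves (8). ∎

## Appendix G: Proof of Theorem 5

Choose $\eta>0$ with $\kappa\le\bar I-\bar H-5\eta$, and put $\ell=\lceil e^{T(\bar I-3\eta)}\rceil$. The attacker draws a uniformly random function $f:\mathcal X^T\to[\ell]$ and outputs $Y=(f,f(X))$.

**The watermark is erased.** Fix a model-agnostic scheme, and write $p(\cdot|\zeta)$ for conditional probabilities given $\zeta$. Since $\zeta$ is independent of $\Theta$, we have $p(\theta,x|\zeta)\le\pi(\theta)$. The ratio
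$$\frac{p(X|\zeta)\,\pi(\Theta|X)}{p(\Theta,X|\zeta)}$$
has mean at most $1$. By Markov's inequality and the Shannon–McMillan theorem,
$$p(X|\zeta)\le e^{\eta T}\frac{\pi(\Theta)}{\pi(\Theta|X)}\le e^{-T(\bar I-2\eta)}$$
with probability $1-o(1)$, uniformly over schemes.

We use the leftover hash lemma [25] in the following form. Suppose $p(X|\zeta)\le e^{-k}$ outside an event of probability $\varepsilon$. Then $(Y,\zeta)$ is within $2\varepsilon+\sqrt{\ell e^{-k}}$ in total variation of $(Y',\zeta)$, where $Y'$ is uniform on the pairs $(f,z)$ and independent of $\zeta$.

Here that distance is $o(1)$. By (2), $\mathbb P(\gamma(Y,\zeta)\ne0)\le\alpha+o(1)$.

**The output solves a hard task.** Define
$$G'_{(f,z)}=\big\{\theta:\ f(x)=z\text{ for some }x\text{ with }Q_\theta(x)\ge e^{-T(\bar H+\eta)}\big\}.$$
By the Shannon–McMillan theorem, $\Theta\in G'_Y$ with probability tending to one.

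For fixed $f$, each $\theta$ lies in at most $e^{T(\bar H+\eta)}$ of these sets. So the fraction of $z\in[\ell]$ with $\pi(G'_{(f,z)})>e^{-\kappa T}$ is at most $e^{T(\bar H+\eta+\kappa)}/\ell\le e^{-\eta T}$. Set $G_{(f,z)}=\emptyset$ for those $z$, and $G_{(f,z)}=G'_{(f,z)}$ otherwise.

This task is $\kappa T$-hard. Since $Y$ is within $o(1)$ of uniform, it avoids the discarded outputs with probability tending to one. Hence $\mathbb P(\Theta\in G_Y)\to1$, and the theorem follows. ∎
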